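\documentclass{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\def\<{\leqslant}
\def\>{\geqslant}
\def\mR{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cY{\mathcal{Y}}
\def\x{\times}
\def\eps{\epsilon}
\def\Gl{G_{\mathrm{lin}}}

\begin{document}
\begin{frontmatter}

\title{Exact Entropy Gain for Invariant Measures of Linear and Small-Noise Nonlinear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how far the invariant measure of a stochastic system with additive, possibly degenerate, noise can be moved by an unknown drift in the noise. The entropy gain is the best constant in a linear bound on the relative entropy of the perturbed invariant measure in terms of the relative entropy rate of the noise. For a stable controllable linear system, we prove that the gain is the squared $\cH_\infty$-norm of the transfer function normalised by the controllability Gramian, with nonlinear noise drifts allowed. We then find the small-noise limit of the gain for nonlinear systems which are smooth with bounded derivatives, are dissipative at infinity, and satisfy quantitative H\"{o}rmander and controllability conditions. The limit is finite if and only if the noise-free system is globally exponentially stable. In that case, it is the squared $L_2$-gain of a deterministic system whose output is specified by the controllability function. Ellipticity, reversibility and logarithmic concavity are not required. The limit is computed explicitly for Langevin dynamics with a possibly nonconvex potential and sufficiently strong friction.
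\end{abstract}

\end{frontmatter}

\section{Introduction}

A white-noise model for the input of a stochastic differential equation (SDE) is seldom exact. In stochastic robust control \cite{DJP_2000}, the modelling error is represented by an unknown drift in the noise and is measured by the relative entropy rate with respect to the Wiener measure. A drift with a small rate is hard to detect, so it is important to know how much it can change the steady state of the system.

This question was posed by Vladimirov \cite{V_2023}. He showed that a noise drift whose entropy rate is at most $\gamma$ moves the invariant measure by at most $4K\gamma$ in relative entropy. Here, $1/K$ is the product of the ellipticity constant of the diffusion matrix and the logarithmic concavity constant of the nominal invariant probability density function (PDF). That bound is void if there are fewer noise channels than state variables, as in mechanical systems. Also, it does not reflect the transport of perturbations by the drift of the system, and it requires curvature information on a PDF which is usually unknown.

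The present paper is about the best constant in such a bound, which we call the entropy gain. We identify it with a quantity from deterministic $\cH_\infty$ theory. For a stable controllable linear system, with transfer function $F$ and controllability Gramian $P_*$, the worst-case relative entropy is exactly $\|P_*^{-1/2}F\|_\infty^2\gamma$ for every $\gamma>0$. The main result, Theorem~\ref{th:main}, concerns nonlinear systems with additive noise under the smoothness, dissipativity, H\"{o}rmander and controllability conditions of Section~\ref{sec:sys}. If the noise-free system is globally exponentially stable, then, as the noise intensity vanishes, the entropy gain converges to the squared $L_2$-gain \cite{S_1992} from the input to $\sqrt{2L}$. Here, $L$ is the controllability function \cite{S_1993}, or quasipotential \cite{FW_2012}. Otherwise, the worst-case relative entropy tends to infinity for every $\gamma>0$, however small.

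The closest earlier result is due to Chewi and Stromme \cite{CS_2024}. They proved that the rescaled logarithmic Sobolev constant of a Gibbs measure converges at low temperature to the Polyak-{\L}ojasiewicz constant of the potential. This corresponds to gradient dynamics with isotropic noise, for which their regularity assumptions are weaker than ours. In that case, the noise entropy rate is a Dirichlet form and the worst input is static. In general, the rate is not a local functional of the PDF, and the worst input may be resonant. Finiteness of the gain is a known consequence of hypercontractivity (see \cite{DS_1989}), which was established for a class of degenerate systems in \cite{W_2017}. For underdamped Langevin dynamics with a convex potential, bounds of the correct order follow from the controlled entropy inequality of Li and Lu \cite{LL_2026}, based on \cite{L_2026}. These results do not identify the gain. Small-noise limits also connect risk-sensitive and $\cH_\infty$ control \cite{J_1992}, but for a fixed cost function. The entropy gain involves all perturbations, including those which are invisible on the large deviations scale.

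We mention the sources of the method. The linear case uses a form \cite{CDP_2015} of the Brascamp-Lieb inequality, in the spirit of decoupling inequalities for stationary Gaussian processes \cite{KLS_1982}. In the nonlinear case, a storage function of the deterministic system provides a weighted space in which multiplicative kernels are compact (such spaces are used in \cite{KM_2005}). A hypothetical counterexample is then shown to approach a constant and is excluded by a local expansion. The alternative between compactness and linearisation goes back to Rothaus \cite{R_1981}.

The material is arranged in the following way.
Section~\ref{sec:sys} specifies the systems.
Section~\ref{sec:gain} defines the two gains and states the main theorem.
Section~\ref{sec:crit} gives criteria for upper and lower bounds.
Section~\ref{sec:lin} solves the linear problem.
Sections~\ref{sec:diss} and \ref{sec:nom} develop deterministic and stochastic estimates.
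Section~\ref{sec:lim} computes the small-noise limit, and Section~\ref{sec:nec} shows that stability is necessary.
Section~\ref{sec:ex} treats Langevin dynamics.
Section~\ref{sec:conc} concludes.

\section{Stochastic Systems with Uncertain Degenerate Noise}
\label{sec:sys}

Let an $\mR^n$-valued state process $X$ be governed by
\begin{equation}
\label{dX}
    \rd X_t = f(X_t)\rd t + \sqrt{\eps} B\rd W_t,
    \qquad
    \rd W_t = h(X_t)\rd t + \rd V_t,
\end{equation}
where $B\in\mR^{n\x m}$, the noise intensity is $\eps\in(0,1]$, and $V$ is a standard Wiener process in $\mR^m$. The noise drift $h$ is unknown, and $h\equiv0$ in the nominal system. We associate with (\ref{dX}) the deterministic control system
\begin{equation}
\label{dx}
    \dot x_t = f(x_t)+Bu_t .
\end{equation}
Its free flow (for $u=0$) is denoted by $\Phi_t$. We write $\|u\|$ for the $L_2$-norm of the input over the time interval being considered. Let $\cY_l$ consist of the columns of $B$ and the vector fields obtained from them by at most $l$ successive Lie brackets with $f$ or with columns of $B$.

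The letters $c$, $C$ denote positive constants which may change from line to line. They may depend on the system and on parameters which have been fixed, but not on $\eps$, states or inputs. The following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] The map $f$ is smooth, each of its derivatives of order at least one is bounded, $f(0)=0$, and $|\Phi_t(x)|\< C(1+\re^{-ct}|x|)$ for all $t\>0$, $x\in\mR^n$.
\item[(A2)] There are $l$, $d$ such that $\sum_{Y\in\cY_l}Y(x)Y(x)^\rT\succcurlyeq c(1+|x|)^{-d}I_n$ for all $x$.
\item[(A3)] For every $\tau>0$, there is $C_\tau$ such that (\ref{dx}) can be steered in time $\tau$ from any $x$ to any $y$ by an input with $\|u\|\< C_\tau|y-\Phi_\tau(x)|$.
\end{itemize}
For example, (A2) and (A3) hold if
\begin{equation}
\label{matched}
    f(x)=A_0x+Bb(x),
\end{equation}
where $(A_0,B)$ is controllable and $b$ has bounded derivatives. For (A3), the deviation from the free trajectory is steered by the linear part, and the increment of $b$ is cancelled by the input. For (A2), the $j$-fold bracket of $f$ with $B$ is $(-A_0)^jB+\sum_{i<j}A_0^iBM_{ij}(x)$ with polynomially bounded matrices $M_{ij}$. This triangular system can be solved for the matrices $A_0^jB$ with polynomially bounded coefficients. The class (\ref{matched}) contains the elliptic systems, the controllable linear systems, and mechanical systems with noise in all the velocities.

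Since $f$ is Lipschitz, Gronwall's lemma yields the following estimate on any interval $[0,T]$. If $x$, $\tilde x$ are trajectories of (\ref{dx}) with inputs $u$, $\tilde u$, and $X$ is driven by $W_t=\eps^{-1/2}\int_0^tu_s\rd s+V_t$, then
\begin{equation}
\label{Gron}
    |x_t-\tilde x_t|\< C_T(|x_0-\tilde x_0|+\|u-\tilde u\|),
    \qquad
    |X_t-x_t|\< C_T\Big(|X_0-x_0|+\sqrt\eps\sup_{[0,T]}|V|\Big).
\end{equation}
The same holds in reverse time. The response of (\ref{dx}) from $x_0=0$ differs by at most $C_T\|u\|^2$ from that of the linearised system with the matrix
$
    A:=f'(0)
$.
Hence, (A3) with $x=0$ and $y\to0$ implies that $(A,B)$ is controllable.

By (A1) and (\ref{Gron}), the nominal process has bounded moments, so it has an invariant probability measure $\mu_*$. This measure is unique and has a smooth PDF, since the process is hypoelliptic by (A2) and irreducible by (A3). The nominal transition operators and generator are denoted by $\cP_t$ and
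$
    \cL\varphi:=f^\rT\nabla\varphi+\frac\eps2\Tr(BB^\rT\varphi'')
$.

\section{Entropy Gain and its Deterministic Counterpart}
\label{sec:gain}

A probability measure $\mu$ is invariant for a noise drift $h\in L^2(\mu)$ if it solves the stationary Fokker-Planck-Kolmogorov equation
\begin{equation}
\label{FPKE}
    \int(\cL\varphi+\sqrt\eps\, h^\rT B^\rT\nabla\varphi)\rd\mu=0,
    \qquad
    \varphi\in C_c^\infty(\mR^n).
\end{equation}
As in \cite{V_2023}, the relative entropy rate of the noise is $\frac12\int|h|^2\rd\mu$. By the Riesz representation theorem, the least rate which sustains a given $\mu$ is the Donsker-Varadhan functional \cite{DV_1975}
\begin{equation}
\label{I}
    I(\mu):=\sup_{\varphi\in C_c^\infty}\Big(-\int\cM(\varphi)\rd\mu\Big),
    \qquad
    \cM(\varphi):=\re^{-\varphi}\cL\re^\varphi=\cL\varphi+\frac\eps2|B^\rT\nabla\varphi|^2.
\end{equation}
It is convex, and $I(\mu_*)=0$. History-dependent drifts give nothing more: in a stationary regime, the conditional mean of the drift given $X_t$ satisfies (\ref{FPKE}) and has no larger second moment. We will use the variational formula for the relative entropy,
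\begin{equation}
\label{D}
    \bD(\mu\|\mu_*)=\sup_{\varphi}\Big(\int\varphi\rd\mu-\ln\int\re^\varphi\rd\mu_*\Big),
\end{equation}
with the supremum over bounded Borel functions.

\begin{defn}
The worst-case deviation at a noise entropy rate $\gamma>0$ and the entropy gain of (\ref{dX}) are
\begin{equation}
\label{G}
    \Delta_\eps(\gamma):=\sup\{\bD(\mu\|\mu_*):\ I(\mu)\<\gamma\},
    \qquad
    G_\eps:=\sup_{\gamma>0}\frac{\Delta_\eps(\gamma)}{\gamma}.
\end{equation}
\end{defn}
Thus, $G_\eps$ is the smallest constant such that $\bD(\mu\|\mu_*)\<\frac12G_\eps\int|h|^2\rd\mu$ for all solutions of (\ref{FPKE}).

The origin is globally exponentially stable if $|\Phi_t(x)|\< C\re^{-ct}|x|$ for all $t\>0$ and $x$. In this case, we define the controllability function and the deterministic gain by
\begin{equation}
\label{LG0}
    L(x):=\inf\Big\{\frac12\|u\|^2:\ x_0=0,\ x_T=x\Big\},
    \qquad
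    G_0:=\sup_{x_0=0,\ u\ne0}\frac{2\int_0^TL(x_t)\rd t}{\|u\|^2},
\end{equation}
where the time horizon $T$ is free in both problems. The quantity $\sqrt{G_0}$ is the $L_2$-gain of (\ref{dx}) with the output $\sqrt{2L(x)}$.

\begin{thm}
\label{th:main}
Suppose (A1)--(A3) hold, and let $\gamma>0$.

(a) If the origin is globally exponentially stable, then $G_0<+\infty$ and
\begin{equation}
\label{main}
    \lim_{\eps\to0+}G_\eps=G_0,
    \qquad
    \lim_{\eps\to0+}\Delta_\eps(\gamma)=G_0\gamma.
\end{equation}

(b) Otherwise, $\Delta_\eps(\gamma)\to+\infty$ and $G_\eps\to+\infty$, as $\eps\to0+$.
\end{thm}

The two parts are proved in Sections~\ref{sec:lim} and \ref{sec:nec}. We record here some elementary consequences of global exponential stability. Choose $T$ so that $|\Phi_T(x)|\<\frac12|x|$, and apply Gronwall's lemma on consecutive intervals of length $T$. This gives
\begin{equation}
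\label{ISS}
    |x_t|\< C\re^{-ct}|x_0|+C\int_0^t\re^{-c(t-s)}|u_s|\rd s .
\end{equation}
In particular, $|x_t|^2+\int_0^t|x_s|^2\rd s\< C\|u\|^2$ if $x_0=0$. Together with (A3), this shows that
\begin{equation}
\label{Lquad}
    c|x|^2\< L(x)\< C|x|^2,
    \qquad
    G_0<+\infty.
\end{equation}
By concatenation of inputs, every trajectory satisfies
\begin{equation}
\label{Ldiss}
    L(x_T)\< L(x_0)+\frac12\|u\|^2,
    \qquad
    \int_0^TL(x_t)\rd t\< G_0\Big(L(x_0)+\frac12\|u\|^2\Big).
\end{equation}
Apply the first inequality on $[t,j\tau]$, integrate over $t\in[(j-1)\tau,j\tau]$ and sum over $j$. The second inequality then yields, for any $\tau>0$, the sampled version
\begin{equation}
\label{samp}
    \tau\sum_{j=1}^NL(x_{j\tau})\< G_0L(x_0)+\frac{G_0+\tau}{2}\|u\|^2.
\end{equation}

\section{Criteria for Upper and Lower Bounds}
\label{sec:crit}

For a sampling period $\tau>0$ and a Borel function $v\>0$, put
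\begin{equation}
\label{rho}
    \varrho(v):=\sup_{x}\limsup_{N\to+\infty}\Big(\bE_x\prod_{j=1}^Nv(X_{j\tau})\Big)^{1/N},
\end{equation}
where $\bE_x$ refers to the nominal process started at $x$. The norm in $L^r(\mu_*)$ is denoted by $\|\cdot\|_r$.

\begin{lem}
\label{lem:up}
If $r\>1$ and $\varrho(v)\<\|v\|_r$ for all bounded $v\>0$, then $G_\eps\< r\tau$.
\end{lem}
\begin{pf}
Let $\phi$ be a smooth positive function which is constant outside a compact set. The function $\varphi_t:=\ln\cP_t\phi$ is smooth and bounded, with a bounded gradient, and $\cM(\varphi_t)=\partial_t\varphi_t=\cP_t\cL\phi/\cP_t\phi$ is bounded. Let $\chi\in C_c^\infty$ equal one near the origin. Since $f$ grows at most linearly, $\cM(\chi(\cdot/R)\varphi_t)\to\cM(\varphi_t)$ boundedly, as $R\to+\infty$. Hence, $-\int\partial_t\varphi_t\rd\mu\< I(\mu)$ by (\ref{I}), and integration over $t$ gives
\begin{equation}
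\label{Itau}
    \int\ln\frac{\phi}{\cP_\tau\phi}\rd\mu\<\tau I(\mu).
\end{equation}
By approximation in $L^1(\mu+\mu\cP_\tau)$, this extends to Borel functions $\phi$ with values between two positive constants.

Let $v=\re^{\varphi/r}$ with a bounded $\varphi$, and define $\phi_0:=1$, $\phi_{j+1}:=\cP_\tau(v\phi_j)$. Then $\phi_N(x)$ is the expectation in (\ref{rho}). Summation of (\ref{Itau}) for $\phi=v\phi_j$ over $0\<j<N$ leads to
$$
    \int\ln v\,\rd\mu\<\tau I(\mu)+\int\frac1N\ln\phi_N\rd\mu .
$$
The last integrand is uniformly bounded, so Fatou's lemma gives $\int\ln v\,\rd\mu\<\tau I(\mu)+\ln\|v\|_r$. In view of (\ref{D}), this means that $\bD(\mu\|\mu_*)\< r\tau I(\mu)$.
\hfill$\blacksquare$
\end{pf}

The lower bounds use a conditioned Cameron-Martin shift. Given $T$, choose $M$ so that the event $\{\sup_{[0,T]}|V|\< M\}$ has probability at least $\frac12$. For a deterministic $u$, let $Q^u$ be the law of $\int_0^\cdot u_s\rd s+V$ conditioned on this event. The event is symmetric, so that $\int_0^Tu^\rT\rd V$ has zero conditional mean. Therefore, with $Q^*$ the Wiener measure,
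\begin{equation}
\label{CM}
    \bD(Q^u\|Q^*)\<\frac12\|u\|^2+\ln2,
    \qquad
    Q^*\Big\{\sup_{t\<T}\Big|W_t-\int_0^tu_s\rd s\Big|\< M\Big\}\>\frac12\re^{-\frac12\|u\|^2},
\end{equation}
where the second inequality follows from the first.

\begin{lem}
\label{lem:low}
(a) Suppose that, for every $N$, the noise $W$ on $[0,NT]$ has a law $Q_N$ with $\bD(Q_N\|Q^*)\< Na$, under which the state, started at the origin, stays in a compact set independent of $N$. Then any limit point $\mu$ of the time averages of the state distributions satisfies $I(\mu)\< a/T$.

(b) Suppose $A$ is Hurwitz, and an input $u\ne0$ on $[0,T]$ steers (\ref{dx}) from $x_0=0$ into the basin of attraction $\cO$ of the origin. Let $\Psi\>0$ be a bounded continuous function with $\limsup_{\eps\to0+}\int\re^{\Psi/\eps}\rd\mu_*<+\infty$. Then, for every $\gamma>0$,
\begin{equation}
\label{low}
    \liminf_{\eps\to0+}\Delta_\eps(\gamma)\>\frac{2\gamma}{\|u\|^2}\int_0^T\Psi(x_t)\rd t .
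\end{equation}
\end{lem}
\begin{pf}
(a) For $\varphi\in C_c^\infty$, the random variable $\exp(\varphi(X_t)-\varphi(X_0)-\int_0^t\cM(\varphi)(X_s)\rd s)$ has unit mean under $Q^*$. By (\ref{D}) on the path space, the $Q_N$-mean of $-\int_0^{NT}\cM(\varphi)(X_s)\rd s$ is at most $Na+2\sup|\varphi|$. Divide by $NT$ and pass to the limit.

(b) Denote the integral in (\ref{low}) by $J$, and let $\delta>0$. Choose $\rho>0$ so that the trajectories with the input $u$ and $|x_0|\<\rho$ end in a compact subset of $\cO$ and have integrals at least $J-\delta$. Extend $u$ by zero up to a time $T'$ at which all of them satisfy $|x_{T'}|\<\rho/2$. Let the increments of $W$ over consecutive intervals of length $T'$ be independent with the law $Q^{u/\sqrt\eps}$. By (\ref{Gron}), for small $\eps$, each interval ends in the ball of radius $\rho$ and contributes at least $J-2\delta$ to $\int\Psi(X_t)\rd t$. Part (a), (\ref{CM}) and (\ref{D}) provide a measure $\mu$ with
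$$
    I(\mu)\< i_\eps:=\frac1{T'}\Big(\frac{\|u\|^2}{2\eps}+\ln2\Big),
    \qquad
    \bD(\mu\|\mu_*)\>\frac{J-2\delta}{\eps T'}-C .
$$
Put $s:=\gamma/i_\eps$, which tends to zero, and $\mu_s:=s\mu+(1-s)\mu_*$. Then $I(\mu_s)\<\gamma$ by convexity. Since $t\ln t$ is superadditive on $\mR_+$,
\begin{equation}
\label{mix}
    \bD(\mu_s\|\mu_*)\> s\bD(\mu\|\mu_*)+s\ln s+(1-s)\ln(1-s).
\end{equation}
Letting $\eps\to0$ and then $\delta\to0$ proves (\ref{low}).
\hfill$\blacksquare$
\end{pf}

\section{Exact Gain for Linear-Gaussian Dynamics}
\label{sec:lin}

For a Hurwitz matrix $A$, let $P_*\succ0$ solve the Lyapunov equation $AP_*+P_*A^\rT+BB^\rT=0$, and put
\begin{equation}
\label{Glin}
    F(s):=(sI_n-A)^{-1}B,
    \qquad
    \Gl:=\|P_*^{-1/2}F\|_\infty^2,
\end{equation}
where $\|\cdot\|_\infty$ is the $\cH_\infty$-norm. We need the following form of the Brascamp-Lieb inequality \cite[Theorem~1]{CDP_2015}. Suppose $\xi_1,\ldots,\xi_N$ are jointly Gaussian vectors, each of them standard normal, and their joint covariance matrix is at most $r_0$ times the identity. Then
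\begin{equation}
\label{BL}
    \bE\prod_{j=1}^Nv_j(\xi_j)\<\prod_{j=1}^N(\bE\, v_j(\xi_j)^{r_0})^{1/r_0}
\end{equation}
for all Borel functions $v_j\>0$.

\begin{thm}
\label{th:lin}
Suppose $f(x)=Ax$, where $A$ is Hurwitz and $(A,B)$ is controllable. Then, for all $\eps$ and $\gamma>0$,
\begin{equation}
\label{lin}
    \Delta_\eps(\gamma)=\Gl\gamma,
    \qquad
    G_\eps=\Gl.
\end{equation}
Moreover, let $\tau>0$ and $r_0:=1+\Gl/\tau$. Then, for all Borel $v\>0$ and real $g\in L^2(\mu_*)$,
\begin{equation}
\label{linsamp}
    \varrho(v)\<\|v\|_{r_0},
    \qquad
    \sum_{j\>1}\mathrm{cov}(g(X_0),g(X_{j\tau}))\<\frac{r_0-1}{2}\|g\|_2^2,
\end{equation}
where the covariances refer to the stationary nominal process.
\end{thm}
\begin{pf}
Rescaling the state shows that $\Delta_\eps$ does not depend on $\eps$. Here, $L(x)=\frac12x^\rT P_*^{-1}x$, and hence, $G_0=\Gl$ by the Plancherel theorem.

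Take $\eps=1$. The stationary nominal process is $X_t=\int_{-\infty}^t\re^{(t-s)A}B\rd V_s$, and the vectors $\xi_j:=P_*^{-1/2}X_{j\tau}$, $1\<j\<N$, are standard normal. By the Ito isometry, their joint covariance matrix is $\cK\cK^*$, where $\cK$ maps $u\in L_2(\mR)$ to the sampled response $(P_*^{-1/2}x_{j\tau})_{1\<j\<N}$. The inequality (\ref{samp}), for inputs of compact support, says that $\|\cK\|^2\< r_0$. Therefore, (\ref{BL}) gives
\begin{equation}
\label{prod}
    \bE\prod_{j=1}^Nv(X_{j\tau})\<\|v\|_{r_0}^N.
\end{equation}
For a fixed initial state, $X_\tau$ is Gaussian with a covariance matrix strictly between $0$ and $P_*$, so its law has a bounded density with respect to $\mu_*$. This and the Markov property turn (\ref{prod}) into the first inequality in (\ref{linsamp}).

For a bounded $g$, expand (\ref{prod}) with $v=\re^{sg}$ to the second order in $s$. This shows that the variance of $\sum_{j=1}^Ng(X_{j\tau})$ is at most $r_0N$ times that of $g(X_0)$. By the Hermite expansion, the norm of $\cP_\tau$ on zero-mean functions in $L^2(\mu_*)$ is
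\begin{equation}
\label{gap}
    \|P_*^{-1/2}\re^{\tau A}P_*^{1/2}\|<1 .
\end{equation}
We can therefore let $N\to+\infty$ and extend the result to $L^2(\mu_*)$, which proves the second inequality in (\ref{linsamp}).

Lemma~\ref{lem:up} gives $G_\eps\<\Gl+\tau$ for every $\tau>0$. Conversely, $\int\re^{\alpha L/\eps}\rd\mu_*=(1-\alpha)^{-n/2}$ for $0<\alpha<1$. Apply Lemma~\ref{lem:low}(b) to $\Psi=\min(\alpha L,M)$, let $M\to+\infty$ and $\alpha\to1$, and maximise over $u$. This gives $\Delta_\eps(\gamma)\>\Gl\gamma$.
\hfill$\blacksquare$
\end{pf}

In coordinates where $P_*=I_n$, the Lyapunov equation implies that $F(i\omega)F(i\omega)^*$ is the sum of $(i\omega I_n-A)^{-1}$ and its adjoint. This matrix has rank at most $m$. Taking its trace, we obtain a limitation on robustness in terms of the eigenvalues $\lambda_j$ of $A$:
\begin{equation}
\label{poles}
    \Gl\>\frac1m\sup_{\omega\in\mR}\sum_{j=1}^n\frac{2|\mathrm{Re}\,\lambda_j|}{|i\omega-\lambda_j|^2}.
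\end{equation}
For $m=1$, this is an equality, so the entropy gain of a single-input system is determined by its poles. Also, $\Gl$ is continuous on the set of stable controllable pairs. It thus stays bounded when the diffusion matrix degenerates within this set, whereas the coefficient $4K$ of \cite{V_2023} diverges.

\section{Dissipation Inequalities}
\label{sec:diss}

In this and the next two sections, the origin is globally exponentially stable, so that $A$ is Hurwitz, and $\tau>0$ is fixed. The controllability function need not be differentiable. The following property is used instead.

\begin{defn}
A function $\Psi:\mR^n\to\mR_+$ is called regular if $\Psi(0)=0$ and, for every $\delta>0$, there is $C_\delta$ such that
\begin{equation}
\label{reg}
    |\Psi(x)-\Psi(y)|\<\delta|x|^2+C_\delta|x-y|^2,
    \qquad x,y\in\mR^n.
\end{equation}
\end{defn}
It suffices to verify (\ref{reg}) for one sign of the difference, because $|y|^2\<2|x|^2+2|x-y|^2$.

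\begin{lem}
\label{lem:det}
(a) For every $\delta>0$, there is $T$ such that each $x$ can be reached from the origin in time $T$ with $\frac12\|u\|^2\<(1+\delta)L(x)$.

(b) The function $L$ is regular, and $\Gl\< G_0$.

(c) For every $\delta>0$, there is $\kappa\in(0,1)$ such that, along all trajectories,
\begin{equation}
\label{strict}
    L(x_\tau)\<\kappa L(x_0)+\frac{1+\delta}{2}\|u\|^2.
\end{equation}

(d) If $0<a<\tau/(G_0+\tau)$, there is a regular function $S$ such that, along all trajectories,
\begin{equation}
\label{S}
    aL(x_\tau)+S(x_\tau)\< S(x_0)+\frac12\|u\|^2.
\end{equation}
\end{lem}
\begin{pf}
(a) Take a trajectory on $(-\infty,0]$ which initially rests at the origin, ends at $x$, and has cost at most $(1+\delta/2)L(x)$. By (\ref{ISS}) and (\ref{Lquad}), $\int|x_t|^2\rd t\< C|x|^2$. Hence, $|x_t|^2\< C|x|^2/(T-1)$ for some $t\in[1-T,0]$. Replace the earlier part of the input by one which reaches $x_t$ from the origin in unit time according to (A3). This adds at most $C|x|^2/(T-1)$ to the cost, which is less than $\delta L(x)/2$ for large $T$.

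(b) Run the input from (a) backwards, starting from $y$ instead of $x$. By (\ref{Gron}), the resulting initial point $y_0$ satisfies $|y_0|\< C_T|x-y|$. Thus, $L(y)\<(1+\delta)L(x)+C|y_0|^2$, and $L$ is regular.

The same input takes the linearised system to $x+O(|x|^2)$, so that $(1+\delta)L(x)\>\frac12x^\rT P_*^{-1}x-O(|x|^3)$, as $x\to0$. Substituting inputs $su$ into (\ref{LG0}) and letting $s\to0$, we obtain $(1+\delta)G_0\>\Gl$.

(c) Let $0<s<1$, and let an input $\tilde u$, with compact support in $(-\infty,0]$, take the origin to $x_0$ at a cost of at most $L(x_0)+s^2|x_0|^2$. By (\ref{ISS}), there is a fixed $T$ such that
$
    \int_{-T}^0|\tilde u_t|^2\rd t\> c|x_0|^2
$.
Multiply $\tilde u$ by $1-s$ on $[-T,0]$. This reduces the cost by at least $cs|x_0|^2$ and moves the endpoint to some $x'$ with $|x'-x_0|\< Cs|x_0|$. Now steer $x'$ to $x_\tau$ by (A3), noting that $|x_\tau-\Phi_\tau(x')|\< C(\|u\|+s|x_0|)$. It follows that
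$$
    L(x_\tau)\< L(x_0)-(cs-Cs^2)|x_0|^2+C\|u\|^2,
$$
with constants independent of $s$. For a small fixed $s$, this gives $L(x_\tau)\<(1-c)L(x_0)+C\|u\|^2$. A convex combination with the first inequality in (\ref{Ldiss}) proves (\ref{strict}).

(d) Let $S$ be the available storage
$$
    S(x):=\sup_{N\>0,\ u}J_N(x,u),
    \qquad
    J_N(x,u):=a\sum_{j=1}^NL(x_{j\tau})-\frac12\int_0^{N\tau}|u_t|^2\rd t,
    \qquad x_0=x .
$$
Then (\ref{S}) holds by concatenation. By (\ref{samp}), $J_N(x,u)\< C|x|^2-c\|u\|^2$, so that $0\< S(x)\< C|x|^2$. Only pairs $(N,u)$ with $J_N(x,u)\>0$ matter. They satisfy $\|u\|^2\< C|x|^2$ and hence, again by (\ref{samp}), $\sum_{j=1}^N|x_{j\tau}|^2\< C|x|^2$.

Fix $N_0$. If $N>N_0$, choose $j\< N_0$ with $|x_{j\tau}|^2\< C|x|^2/N_0$; the part of $J_N$ after the time $j\tau$ is then at most $S(x_{j\tau})\< C|x|^2/N_0$. If $N\<N_0$, take $j=N$. In both cases, (\ref{Gron}) and the regularity of $L$ give
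$$
    J_N(x,u)\< J_j(x,u)+\frac{C}{N_0}|x|^2
    \< J_j(y,u)+C\Big(\delta+\frac1{N_0}\Big)|x|^2+C_{\delta,N_0}|x-y|^2.
$$
Since $J_j(y,u)\< S(y)$, the function $S$ is regular.
\hfill$\blacksquare$
\end{pf}

\section{Uniform Estimates for the Nominal Dynamics}
\label{sec:nom}

We now rescale the nominal state as $Z:=X/\sqrt\eps$, so that
\begin{equation}
\label{dZ}
    \rd Z_t=f_\eps(Z_t)\rd t+B\rd W_t,
    \qquad
    f_\eps(z):=\frac{f(\sqrt\eps z)}{\sqrt\eps},
    \qquad
    f_0(z):=Az .
\end{equation}
The derivatives of $f_\eps$ are bounded uniformly in $\eps$, and $f_\eps\to f_0$ locally uniformly. Let $\pi_\eps$ be the invariant PDF of $Z$. Let $\cP=\cP^\eps$ be its transition operator over time $\tau$, with the transition PDF $k_\eps(z,y)$. From now on, $\|\cdot\|_r$ and $\varrho$ refer to these coordinates. For a function $\Psi$, we write $\Psi_\eps(z):=\Psi(\sqrt\eps z)/\eps$. The inequalities (\ref{Lquad}), (\ref{reg})--(\ref{S}) and Lemma~\ref{lem:det}(a) hold for the rescaled functions and the rescaled control system, with the same constants.

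\begin{lem}
\label{lem:Lap}
Suppose $\Psi$ is regular, $\theta<1$, and $\Psi(x_\tau)\<\tilde\Psi(x_0)+\frac\theta2\|u\|^2$ along all trajectories of (\ref{dx}). Then, for every $\delta>0$,
\begin{equation}
\label{Lap}
    (\cP\re^{\Psi_\eps})(z)\< C_\delta\re^{\tilde\Psi_\eps(z)+\delta|z|^2}.
\end{equation}
\end{lem}
\begin{pf}
The Bou\'{e}-Dupuis formula \cite{BD_1998} states that, for a bounded Borel $\varphi$,
$$
    \ln(\cP\re^\varphi)(z)=\sup_u\bE\Big(\varphi(Z_\tau)-\frac12\|u\|^2\Big),
$$
where $u$ is progressively measurable with $\bE\|u\|^2<+\infty$, and $Z$ starts at $z$ and is driven by $W=\int_0^\cdot u_s\rd s+V$. Let $z_\tau$ be the endpoint obtained with the same realisation of $u$ and without $V$. By (\ref{Gron}), $|Z_\tau-z_\tau|\< C\sup_{[0,\tau]}|V|$ and $|z_\tau|^2\< C(|z|^2+\|u\|^2)$. Hence, for any $\eta>0$,
$$
    \Psi_\eps(Z_\tau)\<\tilde\Psi_\eps(z)+\frac\theta2\|u\|^2+\eta(|z|^2+\|u\|^2)+C_\eta\sup_{[0,\tau]}|V|^2 .
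$$
Take $\eta\<\min(\delta,\frac{1-\theta}2)$ and $\varphi=\min(\Psi_\eps,M)$, and let $M\to+\infty$.
\hfill$\blacksquare$
\end{pf}

Let $0<\alpha<1$. Multiply (\ref{strict}) by $\alpha$, with $\alpha(1+\delta)<1$, and apply Lemma~\ref{lem:Lap} and (\ref{Lquad}). This gives $\kappa_\alpha<1$ such that
\begin{equation}
\label{mom}
    \cP\re^{\alpha L_\eps}\< C\re^{\kappa_\alpha\alpha L_\eps},
    \qquad
    \int\re^{\alpha L_\eps}\pi_\eps\rd z\< C .
\end{equation}
The second bound follows from the first, which implies the Lyapunov inequality $\cP\re^{\alpha L_\eps}\<\frac12\re^{\alpha L_\eps}+C$.

We will also use the density estimate of Kusuoka and Stroock \cite[Corollary~3.25]{KS_1985}, in the following form. Consider an SDE with additive noise whose drift vanishes at the origin and has bounded derivatives of all orders. Suppose the smallest eigenvalue $\lambda(z)$ of its matrix $\sum_{Y\in\cY_l}Y(z)Y(z)^\rT$ is everywhere positive. Then the transition PDF over time $\tau$ is smooth. The PDF and its gradients in both arguments are bounded by $C(1+|z|)^d(1+1/\lambda(z))^d$, where $z$ is the initial state. The constants depend only on $\tau$, $l$, the noise matrix and the bounds on the derivatives of the drift.

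\begin{lem}
\label{lem:ker}
(a) There is $d$ such that $k_\eps(z,y)\< C(1+|z|)^d$. Also, $k_\eps\to k_0$ and $\pi_\eps\to\pi_0$ locally uniformly, as $\eps\to0+$.

(b) For every $\delta>0$, there is $c_\delta>0$ such that $\pi_\eps\> c_\delta\re^{-(1+\delta)L_\eps}$ on $\mR^n$ for all small $\eps$.
\end{lem}
\begin{pf}
(a) We may take $l\> n$ in (A2). A bracket $Y$ which involves $j$ columns of $B$ is rescaled to $\eps^{(j-1)/2}Y(\sqrt\eps z)$. The brackets with $j=1$ include, at the origin, the columns of $(-A)^iB$ for $i<n$. By the Kalman rank condition, $\lambda(z)\> c$ for $\sqrt\eps|z|\<\rho$, with some $\rho>0$. Elsewhere, $\sqrt\eps\>\rho/|z|$, so that (A2) bounds $1/\lambda(z)$ by a polynomial in $|z|$ which does not depend on $\eps$. Thus, $k_\eps$ and its gradients are bounded by $C(1+|z|)^d$.

The solutions of (\ref{dZ}) converge pathwise as $\eps\to0$, uniformly over bounded sets of initial states. Together with equicontinuity, this gives $k_\eps\to k_0$. By (\ref{mom}), the functions $\pi_\eps=\int k_\eps(z,\cdot)\pi_\eps(z)\rd z$ are uniformly bounded, uniformly Lipschitz and tight. Their limit points are invariant PDFs for $k_0$ and therefore coincide with $\pi_0$.

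(b) Take $T$ from Lemma~\ref{lem:det}(a). The random map $\Xi:Z_0\mapsto Z_T$ is a diffeomorphism whose Jacobian determinant is at most $\re^{CT}$. By invariance,
$
    \pi_\eps(y)\>\re^{-CT}\bE\pi_\eps(\Xi^{-1}(y))
$.
Let $u$ steer the rescaled system from $0$ to $y$ in time $T$ with $\frac12\|u\|^2\<(1+\delta)L_\eps(y)$. On the event in (\ref{CM}), the reverse-time version of (\ref{Gron}) gives $|\Xi^{-1}(y)|\< R$, where $R$ depends only on $T$. By (a), $\pi_\eps\> c$ on the ball of radius $R$ for small $\eps$. The probability bound in (\ref{CM}) completes the proof.
\hfill$\blacksquare$
\end{pf}

The next lemma is the point at which $G_0$ enters the upper bound.

\begin{lem}
\label{lem:w}
Let $r>2+G_0/\tau$. There is a regular function $\Sigma\> c|\cdot|^2$ such that the weight $w=w_\eps:=\re^{\Sigma_\eps}$ satisfies
\begin{equation}
\label{key}
    \cP(|v|w)(z)\< C\|v\|_r\,\re^{-c|z|^2}w(z)
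\end{equation}
for all small $\eps$, all $v\in L^r(\pi_\eps)$ and all $z$.
\end{lem}
\begin{pf}
Choose $a$ with $\frac1{r-1}<a<\frac{\tau}{G_0+\tau}$, and let $S$ be given by Lemma~\ref{lem:det}(d). Choose $\theta\in(0,1)$ and $\delta>0$ so that $\theta\delta+\frac{1+\delta}{r-1}\<\theta a$. Put $r':=\frac r{r-1}$ and $\Sigma:=\frac{\theta}{r'}(S+\delta L)$. H\"{o}lder's inequality and Lemma~\ref{lem:ker} give
$$
    \cP(|v|w)(z)
    \<\|v\|_r\Big(\int k_\eps(z,\cdot)^{r'}w^{r'}\pi_\eps^{-1/(r-1)}\Big)^{1/r'}
    \< C\|v\|_r(1+|z|)^{d}\big(\cP\re^{\theta(S_\eps+aL_\eps)}(z)\big)^{1/r'}.
$$
By (\ref{S}) and Lemma~\ref{lem:Lap}, the last factor is at most $C_\eta w(z)\exp((\eta|z|^2-\theta\delta L_\eps(z))/r')$ for any $\eta>0$. For small $\eta$, (\ref{key}) follows from (\ref{Lquad}).
\hfill$\blacksquare$
\end{pf}

Let $\Pi g:=\int g\pi_\eps\rd z$, regarded also as the projection onto constants, and define the reduced resolvent
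\begin{equation}
\label{R}
    \cR=\cR^\eps:=\sum_{j\>1}(\cP^j-\Pi).
\end{equation}
To compare operators for different $\eps$, we identify $L^s(\pi_\eps)$ with $L^s(\mR^n)$ by the isometry $g\mapsto\pi_\eps^{1/s}g$.

\begin{lem}
\label{lem:R}
For every $s\in(1,+\infty)$, the series (\ref{R}) converges for small $\eps$, and $\cR^\eps\to\cR^0$ in the operator norm on $L^s$. There are $s_-<s<s_+$ such that $\cR^\eps$ is bounded from $L^{s_-}(\pi_\eps)$ to $L^s(\pi_\eps)$ and from $L^s(\pi_\eps)$ to $L^{s_+}(\pi_\eps)$, uniformly for small $\eps$.
\end{lem}
\begin{pf}
Let $0<\delta<\frac12$ satisfy $\kappa_{3/4}(1+\delta)<1$. As in the previous proof,
$$
    |\cP g(z)|\< C\|g\|_3(1+|z|)^d\big(\cP\re^{(1+\delta)L_\eps/2}(z)\big)^{2/3}\< C\|g\|_3\,\re^{\kappa L_\eps(z)/3}
$$
for some $\kappa\in(0,1)$. The last step uses Jensen's inequality and (\ref{mom}) with $\alpha=\frac34$. By the second bound in (\ref{mom}), $\cP$ is uniformly bounded from $L^3$ to $L^t$ for any fixed $t\in(3,3/\kappa)$. It is also a contraction on $L^1$ and $L^\infty$. By Riesz-Thorin interpolation, $\cP$ is uniformly bounded from $L^{s_-}$ to $L^s$ and from $L^s$ to $L^{s_+}$, for suitable $s_\pm$. This includes $\eps=0$, since the linearised system satisfies our assumptions. By H\"{o}lder's inequality, for any Borel set $E$,
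\begin{equation}
\label{small}
    \|1_E\cP\|_{s\to s}+\|\cP1_E\|_{s\to s}\< C(\Pi1_E)^{c}.
\end{equation}
For a ball $K$, Lemma~\ref{lem:ker}(a) shows that $1_K\cP^\eps1_K$ converges in norm. By (\ref{small}) and tightness, $\cP^\eps\to\cP^0$ in norm. The projections $\Pi$ also converge, because $\pi_\eps\to\pi_0$ in $L^1$. For $\eps=0$, the spectral radius of $\cP-\Pi$ on $L^s$ is less than one, by (\ref{gap}) and interpolation. Hence, the powers $(\cP-\Pi)^j=\cP^j-\Pi$ decay geometrically, uniformly for small $\eps$, and $\cR^\eps\to\cR^0$. The remaining claims follow from $\cR=(\mathrm{Id}-\Pi+\cR)\cP=\cP(\mathrm{Id}-\Pi+\cR)$.
\hfill$\blacksquare$
\end{pf}

\section{Small-Noise Limit of the Entropy Gain}
\label{sec:lim}

The preceding estimates contain unspecified multiplicative constants. We now show that they imply an inequality with the constant one.

\begin{thm}
\label{th:rad}
Suppose (A1)--(A3) hold and the origin is globally exponentially stable. Let $\tau>0$, and let $r>2+G_0/\tau$ be an integer. Then, for all sufficiently small $\eps$, the inequality $\varrho(v)\<\|v\|_r$ holds for every bounded Borel $v\>0$.
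\end{thm}
\begin{pf}
Suppose it fails for functions $v=v_\eps$ along a sequence $\eps\to0$. We pass to subsequences without further notice. Recall that $r_0=1+\Gl/\tau<r$ by Lemma~\ref{lem:det}(b).

\emph{Step 1: an eigenfunction.}
Consider the positive operator $\cT\phi:=\cP(v\phi)$ on the space of continuous functions with the finite norm $\sup|\phi|/w$, where $w$ is given by Lemma~\ref{lem:w}. For $|\phi|\< w$, the contribution of $\{|y|>R\}$ to $\cT\phi$ is at most $C\|v1_{|y|>R}\|_rw$ by (\ref{key}), and the remaining integral has a continuous kernel. Thus, the image of the unit ball is locally equicontinuous. In view of the decaying factor in (\ref{key}), $\cT$ is compact.

The spectral radius of $\cT$ is at least $\varrho(v)>\|v\|_r$. Multiply $v$ by a constant to make this radius equal to one. By the Krein-Rutman theorem, there is $\phi=\phi_\eps\>0$ such that
\begin{equation}
\label{eig}
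    \phi=\cP(v\phi),
    \qquad
    \sup\frac\phi w=1,
    \qquad
    \|v\|_r<1,
    \qquad
    \phi\< C\re^{-c|\cdot|^2}w,
\end{equation}
where the last inequality comes from (\ref{key}).

\emph{Step 2: convergence of $v$ to one.}
By (\ref{reg}), the weights $w_\eps$ are locally bounded and equicontinuous, so they converge locally uniformly to some $w_0$. Also, $v_\eps\pi_\eps^{1/r}$ converges weakly in $L^r(\mR^n)$ to a function $v_0\pi_0^{1/r}$, with $v_0\>0$ and $\|v_0\|_r\<1$.

By (\ref{key}) and (\ref{eig}), the contribution of $\{|y|>R\}$ to $\cP(v\phi)$ is at most $C\re^{-cR^2}w$, uniformly in $\eps$. Together with Lemma~\ref{lem:ker}(a), this shows that the $\phi_\eps$ converge locally uniformly to a function $\phi_0$ satisfying
$$
    \phi_0=\cT_0\phi_0,
    \qquad
    0\<\phi_0\< w_0,
    \qquad
    \cT_0\phi:=\cP^0(v_0\phi).
$$
The supremum in (\ref{eig}) is attained in a fixed ball, so that $\phi_0\not\equiv0$.

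Passing to the limit in (\ref{key}), first with the integral restricted to a ball, we get $\cT_0w_0\< C\re^{-c|\cdot|^2}w_0\<\frac12w_0+C$. Therefore,
$$
    \phi_0=\cT_0^N\phi_0\<\cT_0^Nw_0\<2^{-N}w_0+C\sum_{j=0}^{N-1}2^{j+1-N}\cT_0^j1 .
$$
If $\|v_0\|_{r_0}<1$, then $\cT_0^j1\to0$ pointwise by (\ref{linsamp}), which would force $\phi_0\equiv0$. Hence, $1\<\|v_0\|_{r_0}\<\|v_0\|_r\<1$. Since $r_0<r$, this means that $v_0=1$ almost everywhere. The weak limit thus has unit norm, and the convergence is strong by the uniform convexity of $L^r$. Consequently,
\begin{equation}
\label{g}
    g:=v-1,
    \qquad
    0<\|g\|_r\to0 .
\end{equation}
Since $\Pi\phi$ is bounded away from zero, we can renormalise $\phi$ so that $\Pi\phi=1$ and $\phi\< Cw$.

\emph{Step 3: an expansion of order $r$.}
The size of $g$ will be measured by
$$
    \zeta:=\Pi\big((1+g)^r-1-rg\big).
$$
For $t\>-1$, the function $(1+t)^r-1-rt$ lies between two positive multiples of $t^2+|t|^r$. Together with $\|1+g\|_r<1$, this gives
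\begin{equation}
\label{zeta}
    0<\zeta\to0,
    \qquad
    \|g\|_s^s\< C\zeta\quad(2\<s\<r),
    \qquad
    \zeta\<-r\Pi g .
\end{equation}
The bound (\ref{key}) with $v=1$ implies that $\cP w\<\frac12w+C$ and $\Pi w\< C$. The sublevel sets of $w$ are uniformly bounded, and $k_\eps$ has a positive lower bound on any given compact set for small $\eps$. Under these drift and minorisation conditions, Harris' theorem \cite{HM_2011} gives $|\cP^j\psi-\Pi\psi|\< C\re^{-cj}w$ whenever $|\psi|\< w$, with constants independent of $\eps$. Combined with (\ref{key}), this yields
\begin{equation}
\label{Rg}
    |\psi|\< w
    \quad\Longrightarrow\quad
    |\cR(g\psi)|\< C\|g\|_rw,
    \qquad
    |\Pi(g\psi)|\< C\|g\|_r .
\end{equation}
The eigenfunction equation is $\phi-\cP\phi=\cP(g\phi)$. It implies that $\Pi(g\phi)=0$ and $\phi=1+\cR(g\phi)$. Write $\cR g$ for the operator $\psi\mapsto\cR(g\psi)$. Iterating $r$ times, we obtain
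\begin{equation}
\label{exp}
    -\Pi g=\sum_{l=2}^{r}\Pi\big(g(\cR g)^{l-1}1\big)+\Pi\big(g(\cR g)^r\phi\big).
\end{equation}

\emph{Step 4: estimates for the terms.}
By (\ref{Rg}) and (\ref{zeta}), the last term in (\ref{exp}) is $O(\|g\|_r^{r+1})=o(\zeta)$.

For $3\<l\<r$, apply H\"{o}lder's inequality with $\cR$ acting successively on $L^l,L^{l/2},\ldots,L^{l/(l-1)}$. By Lemma~\ref{lem:R}, the innermost factor satisfies $\|\cR(g)\|_l\< C\|g\|_s$ for some $s\in[2,l)$. Hence, the $l$th term is bounded in absolute value by
$$
    C\|g\|_l^{l-1}\|g\|_s\< C\zeta^{1-\frac1l+\frac1s}=o(\zeta).
$$

It remains to consider $l=2$. Fix $\eta\in(0,1)$ so that
$$
    \theta:=\frac{r_0-1}{(r-1)(1-\eta)^{r-2}}<1,
$$
and put $E:=\{|g|>\eta\}$ and $g_1:=g1_{E^c}$. Then $\Pi1_E\to0$. By Lemma~\ref{lem:R} and H\"{o}lder's inequality, the $L^2$-norms of the operators $1_E\cR$ and $\cR1_E$ tend to zero. Also, $\cR^\eps\to\cR^0$ on $L^2$, and the quadratic form of $\cR^0$ is bounded in (\ref{linsamp}). Therefore,
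$$
    \Pi(g\cR(g))=\Pi(g_1\cR(g_1))+o(\zeta)\<\frac{r_0-1}{2}\|g_1\|_2^2+o(\zeta).
$$
On the other hand, Taylor's formula gives $\zeta\>\frac{r(r-1)}2(1-\eta)^{r-2}\|g_1\|_2^2$. Substitution of these estimates into (\ref{exp}) and (\ref{zeta}) leads to $\zeta\<\theta\zeta+o(\zeta)$, which contradicts $\zeta>0$.
\hfill$\blacksquare$
\end{pf}

We can now prove Theorem~\ref{th:main}(a). For any $\tau>0$, there is an integer $r$ with $2+G_0/\tau<r\<3+G_0/\tau$. By Theorem~\ref{th:rad} and Lemma~\ref{lem:up}, $G_\eps\< G_0+3\tau$ for small $\eps$. Conversely, (\ref{mom}) allows Lemma~\ref{lem:low}(b) to be applied with $\Psi=\min(\alpha L,M)$, for any $\alpha\in(0,1)$, any $M>0$ and any input. Thus,
$$
    G_0\gamma\<\liminf_{\eps\to0+}\Delta_\eps(\gamma),
    \qquad
    \Delta_\eps(\gamma)\< G_\eps\gamma,
    \qquad
    \limsup_{\eps\to0+}G_\eps\< G_0,
$$
which establishes (\ref{main}).

\section{Necessity of Exponential Stability}
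\label{sec:nec}

Suppose $A$ is Hurwitz and $\cO=\mR^n$. Then $|\Phi_T(x)|\<\frac12|x|$ for all $x$ when $T$ is large: this holds outside a ball by (A1), and inside it by local exponential stability and compactness. The origin is then globally exponentially stable. Therefore, Theorem~\ref{th:main}(b) reduces to the following lemma.

\begin{lem}
\label{lem:nec}
Suppose (A1)--(A3) hold, and either $A$ is not Hurwitz, or $A$ is Hurwitz and $\cO\ne\mR^n$. Then $\Delta_\eps(\gamma)\to+\infty$, as $\eps\to0+$, for every $\gamma>0$.
\end{lem}
\begin{pf}
Let $A$ not be Hurwitz, and use the coordinates (\ref{dZ}). We first show that the $\pi_\eps$-measure of every ball tends to zero. Otherwise, these measures have a nonzero finite vague limit point $\nu$. Since the transition operators converge locally uniformly on continuous functions of compact support, $\nu\cP_t^0\<\nu$ for the linearised SDE. Both sides have the same mass, so $\nu$ is invariant. Its Fourier transform then satisfies
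$$
    |\widehat\nu(\xi)|\<\exp\Big(-\frac12\int_0^t|B^\rT\re^{sA^\rT}\xi|^2\rd s\Big),
    \qquad t>0 .
$$
As $\widehat\nu\ne0$ near the origin, the infinite-horizon Gramian is finite. For a controllable pair, this forces $A$ to be Hurwitz, which is a contradiction.

By controllability of $(A,B)$ and the pathwise convergence of (\ref{dZ}), there are $R$, $a$ such that, for small $\eps$ and any $|Z_0|\<1$, the event $\{|Z_1|\<1,\ \sup_{[0,1]}|Z|\< R\}$ has probability at least $\re^{-a}$. Condition the noise on this event in each unit interval in turn. Lemma~\ref{lem:low}(a) provides a measure $\mu$ supported by $\{|z|\<R\}$ with $I(\mu)\< a$. Its relative entropy is at least $-\ln\int_{|z|\<R}\pi_\eps\rd z$, which tends to infinity. Now apply (\ref{mix}) with $s=\min(\frac12,\gamma/a)$.

Next, let $A$ be Hurwitz and $\cO\ne\mR^n$. Take a closed Lyapunov ellipsoid $E\subset\cO$ centred at the origin, so that $\Phi_1(E)$ lies in the interior of $E$. By (\ref{Gron}), there is $c_0>0$ such that $\bP_x(X_1\notin E)\<\re^{-c_0/\eps}$ for $x\in E$ and small $\eps$. For a compact set $K\subset\cO\setminus E$, there is an integer $N$ such that $\bP_x(X_N\in E)\>\frac12$ for $x\in K$ and small $\eps$. For the stationary nominal process, it follows that
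\begin{equation}
\label{flux}
    \frac12\mu_*(K)\<\bP(X_0\notin E,\,X_N\in E)=\bP(X_0\in E,\,X_N\notin E)\< N\re^{-c_0/\eps}.
\end{equation}
Note that $c_0$ does not depend on $K$.

Fix a boundary point of $\cO$. Its free trajectory never meets $E$. Hence, for any $T$, there is $y\in\cO$ within unit distance of this point whose free trajectory avoids $E$ during $[0,T]$. Let $\Psi$ be continuous, with values in $[0,c_0]$, equal to $c_0$ on this arc, and compactly supported in $\cO\setminus E$. By (\ref{flux}), $\int\re^{\Psi/\eps}\rd\mu_*$ stays bounded. Steer the origin to $y$ in unit time by (A3), and then use zero input. The norm of this input is bounded independently of $T$. Thus, (\ref{low}) gives $\liminf_{\eps\to0+}\Delta_\eps(\gamma)\> c\gamma T$, and $T$ is arbitrary.
\hfill$\blacksquare$
\end{pf}

\section{Underdamped Langevin Dynamics Example}
\label{sec:ex}

Let $U\>0$ be a smooth potential which vanishes only at the origin and has bounded derivatives of all orders from two upwards. Suppose
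\begin{equation}
\label{PL}
    \lambda:=\inf_{q\ne0}\frac{|\nabla U(q)|^2}{2U(q)}>0,
    \qquad
    U''\preccurlyeq\Lambda I.
\end{equation}
Here, $\lambda$ is the Polyak-{\L}ojasiewicz constant. Its positivity implies that $U(q)\>\frac\lambda2|q|^2$ (see \cite{KNS_2016}), but does not imply convexity. For a particle with position $q$, momentum $p$ and friction $\beta>0$, consider
\begin{equation}
\label{Lang}
    \rd q=p\,\rd t,
    \qquad
    \rd p=-(\nabla U(q)+\beta p)\rd t+\sqrt{2\beta\eps}\,\rd W .
\end{equation}
The diffusion matrix is singular, so the relative entropy bound of \cite{V_2023} does not apply.

\begin{thm}
\label{th:Lang}
Under the above conditions on $U$, if $\beta^2\>2\Lambda+\lambda$, then the entropy gain of (\ref{Lang}) converges to $2\beta/\lambda$, as $\eps\to0+$.
\end{thm}
\begin{pf}
The system has the form (\ref{matched}). Let $H:=U+\frac12|p|^2$. For small $s>0$, the function $H+sp^\rT\nabla U$ is comparable with $|q|^2+|p|^2$, and its derivative along the free flow is at most $-c(|p|^2+|\nabla U|^2)$. Hence, the origin is globally exponentially stable, and Theorem~\ref{th:main}(a) applies.

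Along controlled trajectories, $\frac12|u|^2-\dot H=\frac12|u-\sqrt{2\beta}p|^2$. The right-hand side vanishes along free trajectories with the time and momentum reversed, which emanate from the origin. Thus, $L=H$. For an input of compact support and zero initial state, integration by parts gives
$$
    2\beta\|u\|^2
    =\int_0^{+\infty}\big(|\dot p|^2+\beta^2|p|^2-2p^\rT U''p+|\nabla U|^2\big)\rd t
    \>2\lambda\int_0^{+\infty}H\rd t ,
$$
so that $G_0\<2\beta/\lambda$. Holding the state at $(q,0)$ for a long time, with $u=\nabla U(q)/\sqrt{2\beta}$, shows that $G_0\>4\beta U(q)/|\nabla U(q)|^2$ for every $q\ne0$. By (\ref{PL}), $G_0=2\beta/\lambda$.
\hfill$\blacksquare$
\end{pf}

For the harmonic potential $U=\frac\lambda2|q|^2$, Theorem~\ref{th:lin} gives the gain at every noise intensity and friction:
\begin{equation}
\label{osc}
    G_\eps=\sup_{\omega\in\mR}\frac{2\beta(\lambda+\omega^2)}{(\lambda-\omega^2)^2+\beta^2\omega^2}
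    =
    \begin{cases}
    \dfrac{2\beta}{\lambda}, & \beta^2\>3\lambda,\\[3mm]
    \dfrac2\beta\Big(1+\dfrac{2\sqrt\lambda}{\sqrt{4\lambda-\beta^2}}\Big), & \beta^2<3\lambda.
    \end{cases}
\end{equation}
Since $\Lambda=\lambda$ here, the friction threshold in Theorem~\ref{th:Lang} is sharp for this potential. Below the threshold, the supremum is attained at a nonzero frequency, and static perturbations underestimate the gain.

\section{Conclusion}
\label{sec:conc}

The best constant in the entropy bound for invariant measure perturbations has been identified with a deterministic $L_2$-gain. For stable controllable linear systems, the identity holds at every noise intensity. For nonlinear systems with additive noise under (A1)--(A3), it holds in the small-noise limit, and this limit is finite precisely under global exponential stability. The nonlinear proof uses compactness and gives no rate of convergence. State-dependent dispersion matrices and equilibria with an uncontrollable linearisation are not covered.

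\begin{thebibliography}{99}
\bibitem{BD_1998}
M.Bou\'{e}, and P.Dupuis, A variational representation for certain functionals of Brownian motion, \emph{Ann. Probab.}, vol. 26, no. 4, 1998, pp. 1641--1659.
\bibitem{CDP_2015}
W.-K.Chen, N.Dafnis, and G.Paouris, Improved H\"{o}lder and reverse H\"{o}lder inequalities for Gaussian random vectors, \emph{Adv. Math.}, vol. 280, 2015, pp. 643--689.
\bibitem{CS_2024}
S.Chewi, and A.J.Stromme, The ballistic limit of the log-Sobolev constant equals the Polyak-{\L}ojasiewicz constant, arXiv:2411.11415, 2024.
\bibitem{DS_1989}
J.-D.Deuschel, and D.W.Stroock, \emph{Large Deviations}, Academic Press, Boston, 1989.
\bibitem{DV_1975}
M.D.Donsker, and S.R.S.Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, \emph{Comm. Pure Appl. Math.}, vol. 28, 1975, pp. 1--47.
\bibitem{DJP_2000}
P.Dupuis, M.R.James, and I.R.Petersen, Robust properties of risk-sensitive control, \emph{Math. Contr. Sign. Sys.}, vol. 13, 2000, pp. 318--332.
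\bibitem{FW_2012}
M.I.Freidlin, and A.D.Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd Ed., Springer, Berlin, 2012.
\bibitem{HM_2011}
M.Hairer, and J.C.Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"{a}user, Basel, 2011, pp. 109--117.
\bibitem{J_1992}
M.R.James, Asymptotic analysis of nonlinear stochastic risk-sensitive control and differential games, \emph{Math. Contr. Sign. Sys.}, vol. 5, 1992, pp. 401--417.
\bibitem{KNS_2016}
H.Karimi, J.Nutini, and M.Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition, in \emph{Proc. ECML PKDD}, Springer, 2016, pp. 795--811.
\bibitem{KLS_1982}
A.Klein, L.J.Landau, and D.S.Shucker, Decoupling inequalities for stationary Gaussian processes, \emph{Ann. Probab.}, vol. 10, no. 3, 1982, pp. 702--708.
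\bibitem{KM_2005}
I.Kontoyiannis, and S.P.Meyn, Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes, \emph{Electron. J. Probab.}, vol. 10, 2005, pp. 61--123.
\bibitem{KS_1985}
S.Kusuoka, and D.Stroock, Applications of the Malliavin calculus, Part II, \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, vol. 32, 1985, pp. 1--76.
\bibitem{LL_2026}
B.Li, and J.Lu, Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics, arXiv:2605.25083, 2026.
\bibitem{L_2026}
J.Lu, A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics, arXiv:2605.01933, 2026.
\bibitem{R_1981}
O.S.Rothaus, Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities, \emph{J. Funct. Anal.}, vol. 42, 1981, pp. 102--109.
\bibitem{S_1992}
A.J.van der Schaft, $L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control, \emph{IEEE Trans. Autom. Contr.}, vol. 37, no. 6, 1992, pp. 770--784.
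\bibitem{S_1993}
J.M.A.Scherpen, Balancing for nonlinear systems, \emph{Syst. Contr. Lett.}, vol. 21, 1993, pp. 143--153.
\bibitem{V_2023}
I.G.Vladimirov, Entropy bounds for invariant measure perturbations in stochastic systems with uncertain noise, arXiv:2305.12936, 2023.
\bibitem{W_2017}
F.-Y.Wang, Hypercontractivity and applications for stochastic Hamiltonian systems, \emph{J. Funct. Anal.}, vol. 272, 2017, pp. 5360--5383.
\end{thebibliography}
\end{document}
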